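# How much forcing does a priority scheme need for nearly logarithmic learning loss?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agrawal and Teneketzis obtained a learning loss of $O((\log n)^{1+\delta})$ by forcing each arm about $(\log n)^{1+\delta}$ times, at instants fixed in advance, and otherwise playing the arm with the best score. We determine how far the forcing can be reduced when the scores are subject to a single restriction: between forced times, the score of an arm responds only to that arm's own rewards. For two Bernoulli arms, the least number of forced plays that permits this loss is $\log^* n+O(1)$, for every $\delta\ge0$. For three or more Bernoulli arms it is $\log\log\log n/(2\log(1+\delta))+O(1)$ if $\delta>0$, and of order $\log\log n$ if $\delta=0$. The schemes attaining these bounds need only exponential moments if $\delta>0$, and rewards in $[0,1]$ if $\delta=0$. The triple-logarithmic bound is also attained for finite irreducible controlled Markov chains in which laws are chosen cycle by cycle, and a two-state example shows that it is sharp there too.

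*Keywords:* Stochastic adaptive control; forcing; learning loss; lower bounds; multi-armed bandits; Markov chains.

## 1. Introduction

A controller that always acts on its current estimates may never collect the data that would correct them. The remedy proposed by Robbins [10] is to overrule it at a sparse set of times chosen beforehand. Agrawal and Teneketzis [1] showed that this remedy is nearly optimal for the *learning loss*. Their scheme gives each arm a score, the mean of its forced observations, and plays the arm with the highest score whenever it is not forcing. Its loss is $O((\log n)^{1+\delta})$ for a prescribed $\delta>0$, against the lower bound of order $\log n$ of Lai and Robbins [9].

The size of this loss is now well understood. The factor $(\log n)^\delta$ can be replaced by any factor tending to infinity [11], and over broad nonparametric families some such factor is unavoidable [2]. (Almost sure bounds can be much smaller [5], but they do not control the expected loss.) Our subject is the other quantity in [1], the amount of forcing.

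If the scores are consistent estimates of the means, more than a constant times $\log n$ forced plays are needed; we recall why in Section 2. We therefore allow any scores that retain the structure of a *priority rule*. At a forced time all scores may be recomputed from the whole history. Until the next forced time, the score of an arm sees only the rewards of that arm.

The closest earlier work is that of Gore and Kalyanakrishnan [6], who consider rules of this kind without forcing. They show that an index which depends only on its own arm's history, and is recomputed only when that arm is played, cannot give polylogarithmic loss. They also show that rates between polylogarithmic and polynomial are possible. Some forcing is thus necessary. To our knowledge the amount has not been determined.

We find it for Bernoulli arms. The table gives the least number of forced plays up to time $n$ with which a priority scheme has the stated loss at every parameter. Here $\log^* n$ is the number of logarithms needed to bring $n$ down to at most 1.

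| | loss $O(\log n)$ | loss $O((\log n)^{1+\delta})$, $\delta>0$ |
|---|---|---|
| two arms | $\log^* n+O(1)$ | $\log^* n+O(1)$ |
| three or more arms | order $\log\log n$ | $\dfrac{\log\log\log n}{2\log(1+\delta)}+O(1)$ |

Three entries are exact up to an additive constant. In the fourth, every positive multiple of $\log\log n$ suffices. Our schemes are not certainty equivalence schemes in the strict sense, since they experiment through their scores. The forced times are the only occasions on which a score is told the time or anything about another arm. What we count differs from the number of batches, for which $\log\log n$ bounds are known [8], because a priority rule may react to every observation.

Our lower bound for three arms builds on the observation in [6] that the inferior arms of a three-armed problem replay a two-armed one. The additional difficulty is that forcing lets the scheme learn which arm is best, and so break this replay. We deal with it by attaching the beginning of one problem's history to the continuation of another. Section 2 treats bandits and Section 3 treats Markov chains.

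## 2. The multi-armed bandit problem

There are $p\ge2$ arms. The $k$-th play of arm $j$ yields $Y_{j,k}$. The entries of this *reward table* are independent, and those in row $j$ are identically distributed with mean $\mu_j$ under the unknown parameter $\theta$. Put $\mu^*=\max_j\mu_j$, and call arm $j$ *inferior* if $\mu_j<\mu^*$. Let $T_n(j)$ be the number of plays of arm $j$ up to time $n$, and $N_n$ the total number of plays of inferior arms. The learning loss is

$$R_n(\theta)=\sum_j(\mu^*-\mu_j)\,\mathrm E_\theta T_n(j). \tag{2.1}$$

It is within constant factors of $\mathrm E_\theta N_n$. Constants in $O(\cdot)$ may depend on $\theta$ and on the scheme. Throughout,

$$\delta\ge0,\qquad \gamma:=1+\delta,\qquad \psi(n):=(\log n)^\gamma. \tag{2.2}$$

A *priority scheme* has a deterministic set of forced times, with a prescribed arm for each. At every other time it plays the arm with the highest score, ties going to the lowest label. The score of arm $j$ takes values in $[-\infty,\infty]$ and is an arbitrary measurable function, which may depend on $j$, of

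- the entire history up to and including the latest forced time, and
- the list of rewards obtained from arm $j$ since then.

Let $m(n)$ be the number of forced times up to $n$. This class contains the scheme of [1], every rule that refits a model at the forced times, and the greedy and Gittins rules with forcing added. It excludes indices that change while their arm is idle between forced times.

Consider for a moment Bernoulli arms, a loss that is $o(n^a)$ for all $a>0$ and all $\theta$, and scores that converge almost surely to the means. An inferior arm $j$ is then eventually played only when forced. By [9, Theorem 2], $T_n(j)\ge(\log n)/(2I)$ with probability tending to one, where $I$ is the Kullback–Leibler number of arm $j$ relative to the best arm. Since $I$ can be arbitrarily small and the schedule is fixed, the number of forced plays of each arm, divided by $\log n$, tends to infinity. So with consistent scores, neither the loss nor the forcing can be $O(\log n)$.

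### 2.1. Lower bounds on the forcing

In this subsection the arms are Bernoulli and $\theta=(\mu_1,\dots,\mu_p)\in\Theta:=[1/4,3/4]^p$. Fix a priority scheme with

$$R_n(\theta)=O(\psi(n))\quad\text{for every }\theta\in\Theta. \tag{2.3}$$

The proofs use only finitely many parameters. Choose $K\ge1$ such that $\mathrm E_\theta N_n\le K\psi(n)$ for each of them and all $n\ge3$.

**Lemma 2.1.** *Let $\theta$ be one of these parameters. Let $Q$ be a law under which the table has independent Bernoulli entries with means in $[1/4,3/4]$.*

(a) *Suppose that $Q$ and $\mathrm P_\theta$ differ in at most $r$ entries. Then, with $Q$-probability at least $0.9$, the arms inferior under $\theta$ are played at most $10K3^r\psi(n)$ times up to time $n$.*

(b) *Suppose that arm 2 is the unique best arm under $\theta$, and that $Q$ and $\mathrm P_\theta$ differ in at most $r$ entries outside row 2. If $y$ is a positive integer and $n=9^{r+y}$ is sufficiently large, then $Q(T_n(2)\le y)<1/2$.*

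**Proof.** Each differing entry contributes a factor of at most 3 to the likelihood ratio. Thus (a) follows from Markov's inequality.

The event in (b) depends on row 2 only through its first $y$ entries. If its $Q$-probability were at least $1/2$, we would have

$$K\psi(n)\ge \mathrm E_\theta N_n\ge\tfrac12(n-y)3^{-r-y}\ge\tfrac14\sqrt n,$$

which fails for large $n$. □

With three arms, we arrange for the scheme to back the wrong arm at time $t$. The mistake is affordable, but correcting it stops the experimentation on another arm.

**Theorem 2.2.** *Let $p\ge3$ and assume (2.3). There is a constant $C$ such that, for all large $t$, the interval $(t,\exp(C(\log t)^{\gamma^2})]$ contains a forced time. Consequently,*

$$m(n)\ge\frac{\log\log\log n}{2\log(1+\delta)}-O(1)\quad\text{if }\delta>0, \tag{2.4}$$

*and $\liminf_n m(n)/\log\log n>0$ if $\delta=0$.*

**Proof.** Give the first three arms the means

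$$\theta^0=(0.5,\,0.25,\,0.25),\quad \theta^1=(0.5,\,0.25,\,0.6),\quad \theta^2=(0.5,\,0.75,\,0.6),$$

and give any further arms mean $0.25$. Put

$$\ell=\lceil10K\psi(t)\rceil,\qquad s=5^\ell,\qquad y=\lceil10K\psi(s)\rceil,\qquad n=9^{\ell+y}.$$

Then $t\le s\le n$, and $\log n=O(\ell^\gamma)=O((\log t)^{\gamma^2})$. For large $t$,

$$10K3^\ell\psi(n)<s-y. \tag{2.5}$$

Suppose that $(t,n]$ contains no forced time.

Draw a table $Y$ under $\theta^0$. Form $Y'$ by replacing the entries $Y_{3,k}$, $k>\ell$, with fresh Bernoulli variables of mean $0.6$. The law of $Y'$ differs from $\mathrm P_{\theta^1}$ in $\ell$ entries. Run the scheme on both tables. By Lemma 2.1(a) and (2.5), with probability at least $0.7$ all of the following hold:

1. On $Y$, arm 3 is played at most $\ell$ times up to time $t$.
2. On $Y$, $T_s(1)\ge s-y$ and $T_s(2)\le y$.
3. On $Y'$, $T_n(1)<s-y$.

By statement 1, the two runs have the same history up to time $t$. In each run, list the plays of arms 1 and 2 in order, omitting the other arms. Stop at time $s$ for $Y$ and at time $n$ for $Y'$.

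After time $t$, each new entry of such a list is whichever of the two arms wins the comparison of their scores. These two scores depend only on the common history and on rows 1 and 2, which are the same in both tables. By induction, one list is a prefix of the other.

By statements 2 and 3, the list for $Y'$ has fewer plays of arm 1, so it is the shorter one. Hence $T_n(2)\le y$ on $Y'$, with probability at least $0.7$. This contradicts Lemma 2.1(b) with $\theta=\theta^2$ and $r=\ell$.

Now let $t_1<t_2<\cdots$ be the forced times. We have shown that, for large $k$,

$$\log\log t_{k+1}\le\gamma^2\log\log t_k+\log C.$$

Thus $\log\log t_k$ is $O(\gamma^{2k})$ if $\delta>0$, and $O(k)$ if $\delta=0$. Since $n<t_{m(n)+1}$, the bounds on $m(n)$ follow. □

With two arms there is no third arm to neglect. We instead compare four runs, using the running minimum of a score as in Weber's analysis of the Gittins index [12].

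**Theorem 2.3.** *Let $p=2$ and assume (2.3). There is a constant $C$ such that, for all large $t$, the interval $(t,\exp(Ct^\gamma)]$ contains a forced time. Consequently,*

$$m(n)\ge\log^*n-O(1). \tag{2.6}$$

**Proof.** Put $s=10^t$, $y=\lceil10K\psi(2s)\rceil$ and $n=9^{t+y}$. Then $\log(2n)=O(t^\gamma)$. For large $t$ we have $t<y<s<n$ and $10K9^t\psi(2n)<s$. Suppose that $(t,2n]$ contains no forced time.

Draw a row $U$ of mean $0.4$ for arm 1 and a row $V$ of mean $0.3$ for arm 2. Form $U'$ and $V'$ by keeping the first $t$ entries and redrawing the others, with means $0.6$ and $0.5$ respectively. The four runs, on $U$ or $U'$ together with $V$ or $V'$, agree up to time $t$. Continue each of them indefinitely without further forcing. This changes nothing up to time $2n$.

For one of these rows $W$ and for $k>t$, let $M(W,k)$ be the lowest score that the corresponding arm has when its number of completed plays ranges from its value at time $t$ to $k-1$. This depends only on $W$ and the common history. Write $\succ$ for the order on scores in which arm 1 wins ties.

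Let $W$ and $W'$ be the two rows of a run, in either order, and let $k,l>t$. We claim that

$$M(W,k)\succ M(W',l)\iff\text{row }W\text{ completes }k\text{ plays before row }W'\text{ completes }l. \tag{2.7}$$

Indeed, suppose that the left side holds. While $W$ has fewer than $k$ plays, $W'$ cannot be played at the point where its minimum is attained. So $W$ finishes first. The converse follows by exchanging the rows.

Apply Lemma 2.1(a) with the parameters $(0.6,0.5)$, $(0.4,0.5)$ and $(0.4,0.3)$, and with $r=2t$, $t$ and $0$ respectively. With probability at least $0.7$, all of the following hold:

1. On $(U',V')$, $T_{2n}(2)<s$. Hence $M(U',n)\succ M(V',s)$.
2. On $(U,V')$, $T_{2s}(1)<s$. Hence $M(V',s)\succ M(U,s)$.
3. On $(U,V)$, $T_{2s}(2)\le y$. Hence $M(U,s)\succ M(V,y+1)$.

By transitivity, $M(U',n)\succ M(V,y+1)$. By (2.7), the run on $(U',V)$ then has $T_n(2)\le y$. This contradicts Lemma 2.1(b) with $\theta=(0.6,0.7)$ and $r=t$.

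For the forced times $t_k$, put $v_k=2C\gamma t_k^\gamma$, taking $C\ge1$. For large $k$,

$$v_{k+1}\le2C\gamma e^{v_k/2}\le e^{v_k}.$$

Hence $\log^*t_k\le k+O(1)$, which gives (2.6). □

### 2.2. The adaptive allocation schemes

We now construct schemes that meet these bounds. Let $\hat\mu_j(k)$ be the mean of the first $k$ rewards of arm $j$. Suppose that each reward distribution has a finite moment generating function near the origin. Chernoff's bound then gives a constant $c=c(\theta)>0$, which the schemes need not know, such that

$$\mathrm P_\theta(|\hat\mu_j(k)-\mu_j|\ge x)\le2e^{-ckx^2},\qquad 0<x\le2,\ k\ge1. \tag{2.8}$$

For rewards in $[0,1]$, Hoeffding's inequality gives (2.8) with $c=2$, for all $x>0$.

Each scheme forces arm 1 at times $a_1<a_2<\cdots$, and has all scores equal before $a_1$. *Stage $i$* consists of the times strictly between $a_i$ and $a_{i+1}$. Its *leader* $\lambda_i$ is the arm played most often up to time $a_i$, with ties going to the lowest label. The *count* $T$ of an arm is its total number of completed plays.

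In the proofs we assume that some arm is inferior, and we let $\Delta$ be the minimum of 1 and the positive gaps $\mu^*-\mu_j$. We write $\hat\mu_*$ for the estimate of a fixed best arm. By (2.8), for each $j$,

$$\mathrm E_\theta\,\#\{T\ge1:\hat\mu_j(T)>\mu_j+\Delta/4\}<\infty. \tag{2.9}$$

**Two arms.** Let $a_1=100$ and $a_{i+1}=\lceil\exp\sqrt{a_i}\rceil$. In stage $i$ put $z_i=\hat\mu_{\lambda_i}(\lceil a_i/2\rceil)$. The leader has score $-\psi(T)$. The other arm $j$ has score

$$-T\min\{1,(z_i-\hat\mu_j(T))^+\}^2, \tag{2.10}$$

taken to be 0 if $T=0$. The leader's declining score serves as a clock for the other arm. This is a variant of the index of Honda and Takemura [7], with the reference mean frozen for an exponentially long stage.

**Theorem 2.4.** *Let $p=2$. Assume either that $\delta>0$ and (2.8) holds, or that $\delta=0$ and the rewards lie in $[0,1]$. Then this scheme has $m(n)\le\log^*n$ and $R_n(\theta)=O(\psi(n))$.*

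**Proof.** The numbers $v_i=\sqrt{a_i}/4$ satisfy $v_1=2.5$ and $v_{i+1}\ge e^{2v_i}/4\ge e^{v_i}$. So $\log^*a_i\ge i$, which bounds $m(n)$.

Say that arm 1 is best; the other case is identical. Let $B_i$ be the event that $|\hat\mu_j(\lceil a_i/2\rceil)-\mu_j|>\Delta/4$ for some $j$. By (2.8), $\sum_i a_{i+1}\mathrm P_\theta(B_i)<\infty$. Thus the stages in which $B_i$ occurs contribute $O(1)$ to $\mathrm E_\theta N_n$.

Consider a play of arm 2, at count $T\ge1$ and at a time at most $n$, in any other stage $i$.

If arm 1 leads, then $z_i\ge\mu_2+3\Delta/4$, and the score (2.10) is at least $-\psi(n)$. So either $\hat\mu_2(T)>\mu_2+\Delta/4$ or $T\le4\psi(n)/\Delta^2$.

If arm 2 leads, then $z_i\le\mu_1-3\Delta/4$. Comparing the scores shows that the count $k$ of arm 1 satisfies

$$k\ge\psi(T),\qquad \mu_1-\hat\mu_1(k)\ge3\Delta/4+\sqrt{\psi(T)/k}.$$

By (2.8), the probability that such a $k$ exists is at most

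$$2e^{-c\psi(T)}\sum_{k\ge1}e^{-9ck\Delta^2/16}.$$

This is summable in $T$ under either assumption.

Each value of $T$ is used at most once. With (2.9), we obtain $\mathrm E_\theta N_n\le4\psi(n)/\Delta^2+m(n)+O(1)$. □

**Any number of arms, $\delta=0$.** Here a standard device suffices: the upper confidence bound of [3] on the exponential doubling schedule of [4]. Fix an integer $M\ge2$ and let $a_i=2^{M^i}$. In stage $i$ give arm $j$ the score

$$\hat\mu_j(T)+\sqrt{(\log a_{i+1})/T},$$

taken to be $+\infty$ if $T=0$.

**Theorem 2.5.** *If the rewards lie in $[0,1]$, this scheme has $m(n)\le\log\log n/\log M+O(1)$ and $R_n(\theta)=O(\log n)$.*

**Proof.** The first bound is immediate. By Hoeffding's inequality, the probability that the stage-$i$ score of a given best arm is at most $\mu^*-\Delta/2$ at some count is at most

$$a_{i+1}^{-2}\sum_{k\ge1}e^{-k\Delta^2/2}.$$

Stages in which this happens therefore contribute $O(1)$ to $\mathrm E_\theta N_n$.

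In any other stage, an inferior arm $j$ is played by time $n$ at count $T\ge1$ only if $\hat\mu_j(T)>\mu_j+\Delta/4$ or

$$T\le16\Delta^{-2}\log a_{i+1}\le16M\Delta^{-2}\log n.$$

Now use (2.9). □

**Any number of arms, $\delta>0$.** To match (2.4), one forced time must pay for two rounds of experimentation. Define

$$\ell_i=\lceil\psi(a_i)\rceil,\quad s_i=\lceil e^{\ell_i/i}\rceil,\quad k_i=\lceil(\ell_i/i)^\gamma\rceil,\quad a_{i+1}=\lceil e^{k_i/i^3}\rceil. \tag{2.11}$$

With $u_i=\log\log a_i$ we have $u_{i+1}\ge\gamma^2u_i-(3+\gamma)\log i$. Since $\sum_i\gamma^{-2i}\log i<\infty$, we can choose $a_1$ so large that $(a_i)$ is increasing and

$$\log\log a_i\ge\gamma^{2i}\quad\text{for all }i. \tag{2.12}$$

Then $\ell_i$ and $\log s_i$ are $(\log a_i)^{\gamma+o(1)}$, while $k_i$ and $\log a_{i+1}$ are $(\log a_i)^{\gamma^2+o(1)}$. Hence, for large $i$,

$$k_{i-1}\le\ell_i,\qquad k_i\le a_{i-1}\le\frac{a_i}{p},\qquad a_i+s_i+pk_i+p\ell_{i+1}+2<\frac{a_{i+1}}{2p}. \tag{2.13}$$

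Put $z_i=\hat\mu_{\lambda_i}(\lceil a_i/p\rceil)+3/i$. Call stage $i$ *calm* if, at time $a_i$, every arm $j$ has count at least $\ell_i$ and $\hat\mu_j(\ell_i)\le z_i$. In stage $i$, the score of arm $j$ at count $T$ is given by the first applicable line of this table.

| Condition | Score |
|---|---|
| the stage is calm, $j=\lambda_i$, and $j$ has had fewer than $s_i$ plays in the stage | $4$ |
| $T<k_i$ | $3$ |
| $\hat\mu_j(k_i)>z_i$ | $2+\pi^{-1}\arctan\hat\mu_j(k_i)$ |
| $j=\lambda_i$ and $T<a_{i+1}/2$ | $1$ |
| $T<\ell_{i+1}$ | $0$ |
| $j=\lambda_i$ | $-1$ |
| otherwise | $-2$ |

Each condition involves only the history up to $a_i$ and the arm's own later rewards, so this is a priority scheme. The plays at score 4 delay the first round of experimentation, at score 3, until it is affordable. The plays at score 1 do the same for the second round, at score 0.

**Theorem 2.6.** *Let $p\ge2$ and $\delta>0$, and assume (2.8). Then this scheme has*

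$$m(n)\le\frac{\log\log\log n}{2\log(1+\delta)}\quad\text{for }n\ge a_1, \tag{2.14}$$

*and $\mathrm E_\theta N_n\le p\psi(2n)+m(n)+O(1)$. In particular, $R_n(\theta)=O(\psi(n))$.*

**Proof.** The bound (2.14) follows from (2.12). Finitely many stages contribute $O(1)$ to the loss. We therefore consider only large $i$, for which (2.13) holds and $i\ge8/\Delta$.

Let $D_i$ be the event that $|\hat\mu_j(k)-\mu_j|>1/i$ for some $j$ and some $k\ge k_i$. By (2.8), $\mathrm P_\theta(D_i)=O(i^2e^{-ck_i/i^2})$. Thus (2.11) and (2.12) give

$$\sum_i a_{i+1}\mathrm P_\theta(D_i)<\infty. \tag{2.15}$$

Outside $D_i$,

$$\mu_{\lambda_i}+2/i\le z_i\le\mu_{\lambda_i}+4/i. \tag{2.16}$$

*Step 1. Outside $D_i$, inferior arms are played in stage $i$ only at scores 4, 3 and 0, and $\lambda_{i+1}$ is a best arm.*

If $\lambda_i$ is a best arm, then (2.16) shows that the third line of the table applies to no arm. The scores 1 and $-1$ belong to the leader, and no arm is ever played at score $-2$.

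If $\lambda_i$ is inferior, then $\hat\mu_*(k_i)$ exceeds both $z_i$ and $\hat\mu_j(k_i)$ for every inferior $j$. A best arm then outranks every inferior arm whose score is below 3.

This proves the first assertion. It follows that, by time $a_{i+1}$, the inferior arms together have at most $a_i+s_i+pk_i+p\ell_{i+1}+1$ plays. By (2.13) this is less than $a_{i+1}/p$, so none of them becomes the leader.

*Step 2. Outside $D_{i-2}\cup D_{i-1}\cup D_i$, stage $i$ is calm.*

By Step 1, $\lambda_{i-1}$ and $\lambda_i$ are best arms, and the third line of the table is not used in stage $i-1$. That stage therefore has at most

$$s_{i-1}+pk_{i-1}+(a_i/2+1)+p\ell_i$$

plays at nonnegative scores. By (2.13) this is less than its length. So some play is made at score $-1$, and at that moment every arm has count at least $\ell_i$. Finally, since $\ell_i\ge k_{i-1}$, (2.16) gives

$$\hat\mu_j(\ell_i)\le\mu^*+\frac1{i-1}\le\mu^*+\frac2i\le z_i.$$

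*Step 3. Counting the inferior plays.*

Stages in which $D_i$ occurs contribute $O(1)$ in expectation, by (2.15). In the remaining stages, Step 1 leaves three kinds of inferior play.

(i) *Plays at score 4.* Here the stage is calm and its leader is inferior, so $\hat\mu_*(\ell_i)\le z_i\le\mu^*-\Delta/2$. The expected number of these plays is at most

$$\sum_i2s_ie^{-c\ell_i\Delta^2/4}<\infty.$$

(ii) *Plays at score 3 in a stage that is not calm.* By Step 2, their expected number is at most

$$\sum_ipk_i\big(\mathrm P_\theta(D_{i-2})+\mathrm P_\theta(D_{i-1})+\mathrm P_\theta(D_i)\big).$$

This is finite by (2.15), because $k_i\le a_{i-1}$.

(iii) *Plays at score 3 in a calm stage, and plays at score 0.* A play of the first type by time $n$ follows $s_i$ plays of the leader. Hence $s_i\le n$, and the play is made at a count below $k_i\le\psi(n)+1$. A play of the second type requires the leader's count to be at least $a_{i+1}/2$. Hence $a_{i+1}\le2n$, and the play is made at a count below $\ell_{i+1}\le\psi(2n)+1$. Over all stages together, each arm thus has at most $\psi(2n)+2$ such plays.

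Adding the $m(n)$ forced plays completes the proof. □

Theorems 2.2–2.6 establish all the entries of the table in Section 1.

## 3. Adaptive control of Markov chains

Consider a controlled Markov chain with finite state and control sets, reward $r(x,u)$, and transition probabilities $P(x,y;u,\theta)$. As in [1], assume that every stationary law $g$ makes the chain irreducible and aperiodic, for every $\theta$. Let $\mu^g$ be the long-run average reward of $g$, and let $\mu^*=\max_g\mu^g$. The loss is

$$L_n(\theta)=n\mu^*-\mathrm E_\theta\sum_{i=0}^{n-1}r(X_i,U_i). \tag{3.1}$$

We use the reduction of [1]. Fix a state $x_0$ and use an arbitrary law until it is reached. From then on, regard the stationary laws as arms and the cycles between visits to $x_0$ as plays. A play reveals the trajectory of its cycle. Priority schemes are defined as before, with the forcing schedule indexed by cycles. Thus $m(n)$ and $N_n$ now refer to the first $n$ cycles.

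Let $\rho_l$, $\sigma_l$ and $G_l$ be the reward, length and law of cycle $l$. Let $\bar\sigma^g$ be the expected cycle length under $g$. The expected cycle reward under $g$ is then $\mu^g\bar\sigma^g$.

Let $\nu\le n$ be the number of cycles begun before time $n$. The initial segment, and the part of the last cycle beyond time $n$, have bounded expected length. Whether $\nu\ge l$ is known at the start of cycle $l$. Conditioning at these instants gives

$$L_n(\theta)=\mathrm E_\theta\sum_{l=1}^{\nu}(\mu^*\sigma_l-\rho_l)+O(1)=\mathrm E_\theta\sum_{l=1}^{\nu}(\mu^*-\mu^{G_l})\bar\sigma^{G_l}+O(1). \tag{3.2}$$

### 3.1. The adaptive control scheme

Let $\hat\mu_g(k)$ be the total reward of the first $k$ cycles under $g$, divided by their total length. Use these estimates in the scheme of Theorem 2.6.

**Theorem 3.1.** *For every $\delta>0$, this scheme satisfies (2.14) and has $L_n(\theta)=O((\log n)^{1+\delta})$ for every $\theta$.*

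**Proof.** The cycles under a given law are i.i.d., and their lengths have geometric tails. So the variables $\rho-\mu^g\sigma$ have mean zero and a finite moment generating function near the origin. Since each cycle has length at least one,

$$|\hat\mu_g(k)-\mu^g|\le\frac1k\Big|\sum(\rho-\mu^g\sigma)\Big|,$$

where the sum is over the first $k$ cycles under $g$. Hence (2.8) holds.

The proof of Theorem 2.6 uses no other property of the estimates, so $\mathrm E_\theta N_n=O(\psi(n))$. Now apply (3.2) with $\nu\le n$. □

### 3.2. A chain on which the bound is sharp

Take states $\{0,1\}$, controls $\{1,2,3\}$, $X_0=x_0=0$ and $\theta\in[1/4,3/4]^3$. Set

$$P(0,1;u,\theta)=\theta_u,\qquad P(1,0;u,\theta)=1,\qquad r(x,u)=x. \tag{3.3}$$

Every stationary law gives an irreducible, aperiodic chain.

**Theorem 3.2.** *Let a priority scheme for the family (3.3) have $L_n(\theta)=O((\log n)^{1+\delta})$ for every $\theta$. If $\delta>0$, it satisfies (2.4). If $\delta=0$, it satisfies $\liminf_n m(n)/\log\log n>0$.*

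**Proof.** A cycle under $g$ has a Bernoulli reward with mean $\theta_{g(0)}$, and its length is one plus its reward. Thus $\mu^g=\theta_{g(0)}/(1+\theta_{g(0)})$, which increases with $\theta_{g(0)}$. The first $n$ cycles begin before time $2n$. Therefore (3.2), applied to $L_{2n}$, gives $\mathrm E_\theta N_n=O(\psi(n))$.

Divide the nine laws into three groups according to $g(0)$. Give each group the score and the tie-breaking label of its highest-ranked member. Between forced cycles, the choice within a group depends only on the scores of its members. By induction, the score of a group is a function of the history up to the latest forced cycle and of that group's rewards since then.

We thus have a priority scheme for three Bernoulli arms that satisfies (2.3). Its scores lie in a fixed totally ordered set, which is all that the proof of Theorem 2.2 uses about their values. That theorem gives the result. □

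## 4. Conclusions

Within the class of priority schemes, the loss bound of [1] can be kept while its $(\log n)^{1+\delta}$ forced plays are reduced to $\log\log\log n/(2\log(1+\delta))$. For three or more Bernoulli arms, and for the chain (3.3), no further reduction is possible beyond an additive constant.

Two arms behave differently. There $\log^*n$ forced plays suffice, even for logarithmic loss when the rewards lie in $[0,1]$. With three arms, the clock that prompts experimentation can be stopped when a better arm displaces the leader, and a forced time is needed to restart it.

Our lower bounds allow all information to be pooled at each forced time. They therefore also hold when a forced play informs only the arm that is forced. We have not determined the exact constants for that narrower class.
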